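\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Obvious Manipulations by Informed Agents in Cake-Cutting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ortega and Segal-Halevi showed that a cake can be divided proportionally by a mechanism that is \emph{not obviously manipulable}: no lie improves an agent's best case or her worst case. Their mechanism loses this property once an agent knows the valuation of a single opponent. For every $n\ge3$, we construct a deterministic proportional Robertson--Webb mechanism, with $O(n^{11})$ queries, that has no obvious manipulation at any point of the play, even for an agent who knows the valuations of \emph{all her opponents but one}. When all non-atomic valuations are allowed, no proportional Robertson--Webb mechanism tolerates more known opponents, and no proportional mechanism with connected pieces tolerates as many. With a finite but unbounded number of queries, we also obtain envy-freeness against the same knowledge. This holds for all valuations if best and worst cases are computed before the play, and at every point of the play if valuations have positive bounded densities.
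\end{abstract}

\section{Introduction}

The cake-cutting problem \citep{steinhaus} asks how to share a heterogeneous good among $n$ agents whose valuations are private. Fair procedures for this problem generally reward some lies. \citet{osh} showed that these lies can at least be made hard to recognize. Their \emph{leftmost leaves} mechanism is proportional, and it is not obviously manipulable (NOM) in the sense of \citet{tm}: a lie never improves the best or the worst outcome that an agent considers possible.

This guarantee is addressed to an agent who starts out knowing nothing about the others. Yet heirs, neighbours and business partners often know a good deal about each other, and knowledge changes the best and worst cases. Call a mechanism \emph{$k$-NOM} if, at every point of the play, it has no obvious manipulation for an agent who knows the exact valuations of up to $k$ opponents. The case $k=0$ is NOM, and the case $k=n-1$ is strategy-proofness. Leftmost leaves fails already at $k=1$.

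In this paper, we find the largest $k$ compatible with proportionality in the deterministic Robertson--Webb model, in which valuations are arbitrary non-atomic measures and the cake is cut only at points marked by the agents. The answer is $k=n-2$, and polynomially many queries suffice (Theorems \ref{thm:negative} and \ref{thm:main}). For $n\ge3$ the price is that pieces may be disconnected, and we prove that every proportional $(n-2)$-NOM mechanism pays it. We then strengthen proportionality to envy-freeness, giving up the bound on the number of queries (Theorem \ref{thm:ef}). That result covers all valuations at the start of the play, and valuations with positive bounded densities throughout the play.

\section{Related Literature}

\citet{bm} prove that a deterministic strategy-proof Robertson--Webb protocol must leave some agent without cake. For direct mechanisms, strategy-proofness conflicts with proportionality when pieces are connected \citep{ml} and when there are two agents \citep{bst}. Three lines of work bear on the relaxation that we study.

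The first concerns NOM in fair division. The closest paper is \citet{osh}. Besides analysing leftmost leaves, they give an envy-free NOM direct mechanism and ask for one that uses Robertson--Webb queries. \citet{pv} obtain fair NOM mechanisms for indivisible goods. In both papers the manipulator initially knows no valuation but her own.

The second gives the manipulator partial knowledge. The idea of grading a mechanism by the number of opponents that one must know in order to manipulate it is due to \citet{hst}, who apply it to cake-cutting among other problems. They consider \emph{safe} manipulations, which never hurt and sometimes help. Excluding these neither implies nor follows from NOM \citep{bst}. \citet{demoor} define NOM for agents who know the reports within their own group, and study it in housing markets. Our condition at the start of the play is theirs, imposed for all groups of at most $k+1$ agents at once. NOM in extensive forms is studied by \citet{akv}.

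The third concerns envy-free protocols without incentive constraints. \citet{am} give a bounded protocol for any number of agents, and \citet{aziz} gives one with polynomially many queries. We use such a protocol as a subroutine in Section \ref{sec:ef}.

\section{Model}

\subsection{Outcomes, agents and types}

The agents are $N=\{1,\dots,n\}$ and the cake is $[0,1]$. A \emph{piece} is a finite union of intervals, and we identify pieces that differ in finitely many points. An \emph{allocation} $X=(X_a)_{a\in N}$ is a partition of the whole cake into pieces.

The \emph{type} of agent $a$ is a non-atomic Borel probability measure $u_a$ on the cake. All types are allowed unless we say otherwise. We write $F_a(x)=u_a([0,x])$, and $\lambda$ for the uniform type. An allocation is \emph{proportional} if $u_a(X_a)\ge1/n$ for all $a$, \emph{envy-free} if $u_a(X_a)\ge u_a(X_b)$ for all $a,b$, and \emph{connected} if every piece is an interval. Envy-free allocations are proportional.

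\subsection{Extensive forms and mechanisms}

All mechanisms are deterministic. At each non-terminal node, some agents simultaneously answer one query each, and the answers become public. Each agent's answers must be consistent with some type. We write $\Theta_a(h)$ for the set of types consistent with the answers that $a$ gave on the way to node $h$, and $M(u)$ for the allocation reached when the agents answer according to the profile $u$. A mechanism is proportional, envy-free or connected if $M(u)$ has that property at every $u$.

A \emph{Robertson--Webb mechanism} \citep{rw} uses two kinds of queries. The \emph{cut points} are $0$, $1$ and the answers to earlier cut queries.
\begin{enumerate}
\item $\mathrm{cut}(a;x,\alpha)$, for a cut point $x$, returns the least $y\ge x$ with $u_a([x,y])=\alpha$, or $1$ if there is none.
\item $\mathrm{eval}(a;x,y)$, for cut points $x\le y$, returns $u_a([x,y])$.
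\end{enumerate}
On every profile it stops after finitely many queries, and returns pieces whose endpoints are cut points.

For $0<\alpha<1$, the answer to $\mathrm{cut}(a;0,\alpha)$ is the \emph{mark} $q_a(\alpha)$ of agent $a$ at \emph{level} $\alpha$. We put $q_a(0)=0$ and $q_a(1)=1$. Marks increase strictly with the level. Conversely, any strictly increasing choice of marks at finitely many levels is realized by a type, obtained by linear interpolation of $F_a$.

\subsection{Manipulations}

As in \citet{osh}, an agent manipulates by answering according to another type. Fix a non-terminal node $h$, an agent $i$, and a set $K\subseteq N\setminus\{i\}$ of \emph{known} agents with types $u_a\in\Theta_a(h)$. Let $U=N\setminus(K\cup\{i\})$. Given a true type $u_i\in\Theta_i(h)$, a type $v_i\in\Theta_i(h)$ is an \emph{obvious manipulation} if it violates one of
\begin{align}
\inf_{u_U}u_i\big(M_i(v_i,u_K,u_U)\big)&\le\inf_{u_U}u_i\big(M_i(u_i,u_K,u_U)\big),\label{eq:inf}\\
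\sup_{u_U}u_i\big(M_i(v_i,u_K,u_U)\big)&\le\sup_{u_U}u_i\big(M_i(u_i,u_K,u_U)\big),\label{eq:sup}
\end{align}
where $u_U$ ranges over $\prod_{a\in U}\Theta_a(h)$. A mechanism is \emph{$k$-NOM} if there is no obvious manipulation with $|K|\le k$ at any node. It is \emph{ex ante $k$-NOM} if there is none at the root.

Ortega and Segal-Halevi state their definition at the root, with $k=0$, and apply it also at later nodes. We prove our negative results for the weaker, ex ante notion, and our main theorem for the stronger one.

If \eqref{eq:inf} and \eqref{eq:sup} hold for a set $K$ and all $u_K$, they hold for every subset of $K$: take the infimum or supremum over the additional types. To prove $(n-2)$-NOM, it is therefore enough to consider a single unknown agent.

\section{Results}

We begin with the limits on what can be achieved.

\begin{theorem}\label{thm:negative}
Let $n\ge3$.
\begin{enumerate}
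\item[(a)] Leftmost leaves is not ex ante $1$-NOM.
\item[(b)] No connected proportional mechanism, whatever its queries, is ex ante $(n-2)$-NOM.
\item[(c)] No proportional Robertson--Webb mechanism is ex ante $(n-1)$-NOM.
\end{enumerate}
\end{theorem}

Part (c) is a variant of the theorem of \citet{bm}. We prove it directly for the present definitions, borrowing their idea of perturbing a valuation so that a given point is never cut.

\begin{proof}
(a) In leftmost leaves, when $s\ge2$ agents remain, each marks off from the left $1/s$ of her value for the remaining cake. An agent with the leftmost mark takes the interval she marked. The last agent takes the rest.

Let $i$ be uniform on $[0,1/2]$, and let her know that $a$ is uniform on $[3/4,1]$. While the remaining cake has value for $i$, her truthful mark is left of $a$'s. So she either leaves before $a$ or gets nothing of value, and her utility is at most $1/2$. Now let her pretend to be uniform on $[1/2,3/4]$. If the other $n-2$ agents are uniform on $[0,\epsilon]$, they leave first, and her piece contains $[\epsilon,1/2]$. This violates \eqref{eq:sup}.

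\medskip
(b) Suppose there is such a mechanism. When everybody reports $\lambda$, some agent $i$ receives $[1/n,2/n]$. Choose $g$ with $1/n<g<1/(n-1)$ and put $g'=1-(n-2)g$, so that $1/n<g<g'<2/n$. Let $u$ be a type with mass $1/(2n)$ on each of $[1/n,g]$ and $[g',2/n]$, and the remaining mass on $[g,g']$.

We claim that whenever $i$ reports $u$, any agent $a$ who reports $\lambda$ receives length at least $g$. Put $p_0=0$, $p_1=g$, and $p_t=g'+(t-2)g$ for $2\le t\le n$, so $p_n=1$. Suppose that $a$ instead reports a type with mass $1/(n+1)$ within a small distance $\epsilon$ of each $p_t$. By proportionality her interval contains $[p_{t-1}+\epsilon,p_t-\epsilon]$ for some $t$. The case $t=2$ would leave $i$ no interval worth $1/n$. Hence this lie guarantees length $g-2\epsilon$. The claim follows from \eqref{eq:inf} for agent $a$ with $K=\{i\}$, as $\epsilon\to0$.

Now let $i$ have type $u$ and know $n-2$ agents of type $\lambda$. Let $[x,y]$ be a piece that she can receive when truthful. If $x<g$ and $y>g'$, then no interval of length $g$ fits on its left and at most $n-3$ fit on its right, contrary to the claim. So her best case is at most $1-1/(2n)$. By reporting $\lambda$, she gets utility $1$ if the unknown agent also reports $\lambda$. This violates \eqref{eq:sup}.

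\medskip
(c) Suppose there is such a mechanism, so that no lie is ever profitable. Let agent $2$ have type $\lambda$, and let all others have value zero for $[0,l]$, where $1-1/n<l<1$. We claim that her piece $X_2$ contains $[0,l+\epsilon]$ for some $\epsilon>0$. By proportionality $X_2$ meets $[0,l]$ in positive length. So if the claim fails, $X_2$ has a boundary point $x\in(0,l]$. Only agent $2$ can create a cut point at $x$.

Let $f_0$ be the probability density equal to $3\kappa$ on $X_2$ and $\kappa$ elsewhere. Suppose agent $2$ reports a type $v$ whose density is within $\kappa/2$ of $f_0$, and receives $S$. Since neither $\lambda$ nor $v$ gains by imitating the other, $\lambda(S)\le\lambda(X_2)$ and $v(S)\ge v(X_2)$. But $X_2$ is the unique piece that maximizes $v-2\kappa\lambda$, so $S=X_2$.

Run the mechanism with agent $2$ starting from $f_0$. On the $s$-th occasion that she is about to answer a cut query with $x$, choose an interval centred at $x$ that contains no cut point. Raise her density by $\kappa2^{-s-1}$ on its left half, and lower it equally on its right half. Her answer moves to the left of $x$, and $F_2$ is unchanged at existing cut points. The densities converge uniformly to one within $\kappa/2$ of $f_0$, which produces all the answers given. The run is therefore finite and gives her $X_2$. Yet $x$ is not a cut point. This contradiction proves the claim.

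Finally, take $1-1/n<b<b'<1$. Let agent $1$ be uniform on $[b,b']$, agent $2$ on $[0,1]$, and the others on $[b',1]$. Agent $1$'s piece contains an interval $[l,r]\subseteq[b,b']$ with $l<r$. If her type is instead uniform on $[l,r]$, she must still receive all of $[l,r]$, or she would lie. This contradicts the claim.
\end{proof}

We now describe a mechanism that attains $k=n-2$. Its parameters are
\[
\delta=\frac1{n(n+1)},\qquad \eta=\frac{\delta^2}{4},\qquad L=\frac{n+1}{\eta},\qquad Q=3nL,\qquad m=\frac{2Q}{\eta}=\frac{96}{\delta^5}.
\]
Each of the integers $n$, $1/\delta$, $L$, $m$ divides the next.

We need one special query. Let $P$ be a finite set containing $0$, $1$ and all points that have occurred in agent $a$'s queries and answers, and suppose her answers determine $F_a$ on $P$. Let $l<l'$ be the leftmost consecutive points of $P$ with $F_a(l)<F_a(l')$. A \emph{free query} asks for her mark at level $(F_a(l)+F_a(l'))/2$. The answer lies in $(l,l')$, which we call her \emph{window}.

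The \textbf{menu mechanism} has five stages.
\begin{itemize}
\item \emph{Stage 1.} Every agent gives her marks at levels $1/n,\dots,(n-1)/n$. They divide the cake into her $n$ \emph{portions}. For $t=1,\dots,n$, select an agent $a$ with the least $q_a(t/n)$ among those not yet selected, breaking ties by index, and let $Y_a$ be her $t$-th portion. Each of these portions ends no later than the next one starts, so they are disjoint.

\item \emph{Stage 2.} Simultaneously, each agent $a$ gives her mark at level $a\delta$, which is less than $1/n$. Two agents \emph{disagree} if they can be named $p,p'$ so that $q_p(\alpha)\le q_{p'}(\beta)$ and $\alpha>\beta$ for some of their marks from Stages 1 and 2. If no two agents disagree, stop with the \emph{default allocation}: each $a$ gets $Y_a$, and agent $1$ also gets the leftover cake.

\item \emph{Stage 3.} Every agent gives her marks at all multiples of $1/m$. They divide the cake into her $m$ \emph{slices}. The marks of all agents at multiples of $1/L$ together divide the cake into at most $nL$ \emph{blocks}, each worth at most $1/L$ to every agent.

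\item \emph{Stage 4.} Every agent evaluates every block and cuts it into $n$ intervals of equal value to her. Some of these are empty if the block is worthless to her.

\item \emph{Stage 5.} List the allocations on the \emph{menu}, defined below, as $X^0,\dots,X^{R-1}$. Ask all agents a free query simultaneously. Divide each window into $R$ intervals of equal length, numbered from $0$, and let $r_a$ be the number of the interval containing $a$'s answer. Return $X^r$, where $r\equiv\sum_a r_a \pmod R$.
\end{itemize}

A piece \emph{satisfies} an agent if it contains at least $m/n$ of her slices. Slices are determined by the agent's reported type, so this makes sense even if Stage 3 is not reached. An allocation is \emph{simple} if its pieces consist of at most $Q$ intervals in total. A piece $S$ is \emph{affordable} for $a$ if there is a simple allocation $Z$, called a \emph{witness}, such that $S\subseteq Z_a$ and $Z_b$ satisfies $b$ for every $b\ne a$. The menu is the finite set of allocations $X$, with endpoints at the cut points of Stages 1--4, such that for every agent $a$:
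\begin{enumerate}
\item[(M1)] $X_a$ is worth at least $1/n$ to every type consistent with $a$'s answers in Stages 1--4;
\item[(M2)] $X_a$ is affordable for $a$.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every $n\ge3$, the menu mechanism is proportional and $(n-2)$-NOM, and it asks $O(n^{11})$ Robertson--Webb queries.
\end{theorem}

Three comments may help in reading the proof.

First, the two inequalities hold for different reasons. For the worst case, one unknown opponent can hold any liar down to a true utility of $1/n$. For the best case, (M2) confines an agent to a family of pieces that does not depend on her own answers, and one unknown opponent can give a truthful agent something at least as good as any of them. Both arguments use the surplus created by a disagreement. That disagreement permits a strictly better than proportional division is classical \citep{ds,woodall}.

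Second, the order of the stages matters. As long as the portions can still be misreported, the unknown agent can still force a disagreement with a known one. Once she cannot, the manipulator has revealed her true portions, and any of them is worth exactly $1/n$ to her.

Third, Stage 5 is a modulo game, a device from implementation theory \citep{saijo,maskin}. It shares the artificiality of such games \citep{jackson}, and we bound only the queries, not the time needed to list the menu. The theorem establishes what is possible rather than recommending a procedure. For $n=2$, leftmost leaves already attains $k=n-2$.

\section{Proof of Theorem \ref{thm:main}}

The number of queries is $O(nm+n^3L)=O(n^{11})$. Every portion is worth $1/n$ to its owner, so proportionality follows from (M1), once we know that the menu is non-empty. We first check this, and show that a single agent can select any allocation on the menu.

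\begin{lemma}\label{lem:free}
Every point $y$ of an agent's window is the answer to the free query for some type consistent with her earlier answers. If one consistent type has a positive bounded density, this type can be chosen to have one too.
\end{lemma}

\begin{proof}
Take a consistent type and redistribute its mass on $[l,l']$, half uniformly on $[l,y]$ and half uniformly on $[y,l']$. The new answer to the free query is $y$. The function $F_a$ is unchanged outside $(l,l')$, and in particular on $P$, so earlier evaluations are unchanged. On $(l,l')$ its new values are strictly less than $F_a(l')$, so earlier cuts are still the least points with the required values.
\end{proof}

\begin{lemma}\label{lem:menu}
Consider a profile that reaches Stage 5.
\begin{enumerate}
\item[(i)] A simple allocation that has endpoints at cut points and satisfies every agent is on the menu. In particular, the default allocation is on it.
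\item[(ii)] In a simple allocation, a piece worth at least $1/n+\eta$ to its owner satisfies her.
\item[(iii)] For any agent $j$ and any $X$ on the menu, we can change $j$'s type, keeping her answers in Stages 1--4, so that the outcome is $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each slice is worth $1/m$ to every consistent type, which gives (M1). The allocation is its own witness for (M2). The default allocation has at most $2n+1\le Q$ intervals, and each $Y_a$ consists of $m/n$ slices.

(ii) Shrink each interval of the piece to the slices it contains. This loses at most $2Q/m=\eta$ in value, so at least $m/n$ slices remain.

(iii) Such a change affects neither the menu nor the other agents' answers. By Lemma \ref{lem:free}, it can give $r_j$ any value.
\end{proof}

The next lemma says that an agent can force a disagreement while remaining satisfied with a given piece.

\begin{lemma}\label{lem:force}
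Fix the types of two agents $a\ne j$, and a piece $S$ that satisfies $j$. There is a type for $j$, with the same portions, under which she disagrees with $a$ and $S$ still satisfies her.
\end{lemma}

\begin{proof}
Keep $j$'s Stage 1 marks. We first choose her new mark $y\in(0,q_j(1/n))$ at level $j\delta$. If $a<j$, choose $y\le q_a(a\delta)$. If $a>j$ and $q_a(a\delta)<q_j(1/n)$, choose $y=q_a(a\delta)$. In both cases the Stage 2 marks show a disagreement. In the remaining case $q_j(1/n)\le q_a(a\delta)$, which is already a disagreement, and any $y$ will do.

It remains to place her other marks at multiples of $1/m$. If $S$ contains a whole portion, any increasing placement works. Otherwise $S$ contains intervals $I,I'$ of positive length in two different portions, and we may assume that $I$ is not in the first portion. Put all $m/n-1$ interior marks of the portion containing $I$ inside $I$. This gives $m/n-2$ slices in $S$. Shrink $I'$ so that it avoids $y$. It then lies between two consecutive points among the portion endpoints and $y$, whose levels differ by at least $\delta\ge4/m$. Put all marks with levels strictly between these two inside $I'$. There are at least three, which gives two more slices in $S$. Place the remaining marks in increasing order and interpolate.
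\end{proof}

We now turn a disagreement into two useful menu entries. The proof rounds a vertex of a linear program, a standard technique \citep{lst}.

\begin{lemma}\label{lem:round}
Suppose that agents $p,p'$ disagree at the profile $w$.
\begin{enumerate}
\item[(i)] The menu contains an allocation $Z$ with $w_a(Z_a)\ge1/n+\eta$ for all $a$.
\item[(ii)] For every agent $e\notin\{p,p'\}$ and every type $\mu$, the menu contains an allocation $X$ with $\mu(X_e)\le1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $e$ and $\mu$; such an $e$ exists since $n\ge3$. Let $x=q_p(\alpha)\le q_{p'}(\beta)$ with $\alpha>\beta$. Both levels are multiples of $\delta$, so $x$ is an endpoint of a block and $\alpha-\beta\ge\delta$. The function $g=\mathbf 1_{[0,x]}-(\alpha-\delta/2)$ is thus constant on each block, and
\[
|g|\le1,\qquad \int g\,dw_p=\frac\delta2,\qquad \int g\,dw_{p'}\le-\frac\delta2 .
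\]

Introduce two spare labels $s,s'$, with $w_s=w_{s'}=w_e$, and let $C=(N\setminus\{e\})\cup\{s,s'\}$. Define
\[
f_p=\frac1n-(n-1)\eta+\frac g{2n},\qquad
f_{p'}=\frac1n-(n-1)\eta-\frac g{2n},\qquad f_s=f_{s'}=2\eta,
\]
and $f_a=1/n+2\eta$ for the other $n-3$ agents in $C$. These functions are non-negative and sum to $1-1/n$. Put $V_c=\int f_c\,dw_c$. Since $\delta/(4n)=(n+1)\eta$, we have
\[
V_a\ge\frac1n+2\eta\quad(a\in N\setminus\{e\}),\qquad V_s=V_{s'}=2\eta .
\]

Let $B^1,\dots,B^n$ be the intervals into which $e$ cuts a block $B$. For each block we shall choose a pair $(t,c)$, giving $B^t$ to $e$ and $B\setminus B^t$ to the label $c\in C$. Consider the fractional version: minimize $\sum_{B,t,c}\xi_{B,t,c}\,\mu(B^t)$ over $\xi\ge0$, subject to
\[
\sum_{t,c}\xi_{B,t,c}=1\ \text{ for each }B,\qquad
\sum_{B,t}\xi_{B,t,c}\,w_c(B\setminus B^t)=V_c\ \text{ for each }c\in C.
\]
Let $f_c(B)$ be the value of $f_c$ on $B$. The point $\xi_{B,t,c}=f_c(B)/(n-1)$ has $\sum_c\xi_{B,t,c}=1/n$, and $\sum_tw_c(B\setminus B^t)=(n-1)w_c(B)$. So it is feasible, with objective value $1/n$.

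An optimal vertex has no more positive coordinates than there are equations. Every block has at least one positive coordinate, so at most $|C|=n+1$ blocks have more than one. In each block choose, among the pairs $(t,c)$ of positive weight, one with the least $\mu(B^t)$. This does not increase the objective, and each label loses at most $(n+1)/L=\eta$. We obtain a partition of the cake into pieces $P_e$ and $(P_c)_{c\in C}$ with
\[
\mu(P_e)\le\frac1n,\qquad w_a(P_a)\ge\frac1n+\eta\quad(a\in N\setminus\{e\}),\qquad w_e(P_s),\,w_e(P_{s'})\ge\eta .
\]
It has at most $3nL=Q$ intervals, all with endpoints at cut points. Moreover, $P_e$ is worth exactly $1/n$ to every type consistent with $e$'s answers.

Give $P_a$ to each agent $a$, and complete this to three simple allocations as follows.
\[
\begin{array}{c|ccc}
 & X & Z & Z'\\ \hline
\text{owner of }P_s & p & e & p\\
\text{owner of }P_{s'} & p' & p' & e
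\end{array}
\]
In $Z$ and $Z'$ every agent gets at least $1/n+\eta$. By Lemma \ref{lem:menu} both satisfy every agent and are on the menu, which proves (i).

The allocation $X$ satisfies every agent other than $e$, and $X_e=P_e$, so (M1) holds. For (M2), $X$ is a witness for $X_e$, $Z'$ is a witness for $X_p$, and $Z$ is a witness for each remaining piece. This proves (ii).
\end{proof}

Now fix a non-terminal node $h$, a manipulator $i$, an unknown agent $j$, and types $u_i,v_i,u_K$ consistent with $h$, where $K=N\setminus\{i,j\}$. Fix also some $a\in K$. Call $h$ \emph{early} if the Stage 2 answers have not yet been given, and \emph{late} otherwise. At an early node, changing $j$'s type while keeping her portions preserves consistency with $h$. At a late node, every profile consistent with $h$ reaches Stage 5. At both kinds of node, the change in Lemma \ref{lem:menu}(iii) preserves consistency with $h$.

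\paragraph{The worst case.}
Truth-telling guarantees $1/n$. By Lemma \ref{lem:menu}(iii), it suffices to find $u_j\in\Theta_j(h)$ such that $(v_i,u_K,u_j)$ reaches Stage 5 and its menu contains an allocation $X$ with $u_i(X_i)\le1/n$.

If $h$ is early, apply Lemma \ref{lem:force}, with $S=[0,1]$, to any type in $\Theta_j(h)$. This gives $u_j\in\Theta_j(h)$ under which $j$ disagrees with $a$. Now apply Lemma \ref{lem:round}(ii) with $e=i$ and $\mu=u_i$.

If $h$ is late, take any $u_j\in\Theta_j(h)$. Give $Y_b$ to each agent $b$, and the leftover cake to $j$. This allocation is on the menu by Lemma \ref{lem:menu}(i). Since $u_i$ is consistent with $i$'s Stage 1 answers, $u_i(Y_i)=1/n$. This proves \eqref{eq:inf}.

\paragraph{The best case.}
Take any $u_j\in\Theta_j(h)$ and let $X=M(v_i,u_K,u_j)$. By Lemma \ref{lem:menu}(iii), it suffices to find $u_j'\in\Theta_j(h)$ such that $(u_i,u_K,u_j')$ reaches Stage 5 and its menu offers $i$ a utility of at least $u_i(X_i)$.

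There is a simple allocation $Z$ with $X_i\subseteq Z_i$ that satisfies all agents other than $i$ under the types $(u_K,u_j)$. This follows from (M2) if $X$ came from the menu, and otherwise we take $Z=X$. If $h$ is late, put $u_j'=u_j$. If $h$ is early, obtain $u_j'$ from Lemma \ref{lem:force} with $S=Z_j$. In both cases $u_j'\in\Theta_j(h)$, the profile $(u_i,u_K,u_j')$ reaches Stage 5, and $Z$ satisfies all agents other than $i$ at this profile. We work with this profile from now on.

The endpoints of $Z$ need not be cut points, so we adjust them. In each maximal interval of $Z_b$, for $b\ne i$, call the union of the slices of $b$ that it contains a \emph{core}, if this union is non-empty. Consider the maximal intervals not covered by cores. Give each to $i$ if it contains an interval of $Z_i$, and otherwise attach it to an adjacent core. Each core stays with its owner. The resulting allocation $Z^*$ has no more intervals than $Z$, has endpoints at cut points, satisfies every $b\ne i$, and has $Z_i^*\supseteq X_i$.

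If $u_i(Z_i^*)\ge1/n+\eta$, then $Z^*$ is on the menu by Lemma \ref{lem:menu}(i) and (ii). Otherwise $u_i(X_i)<1/n+\eta$, and Lemma \ref{lem:round}(i) supplies a menu entry that $i$ prefers to $X$. This proves \eqref{eq:sup} and the theorem. \qed

\section{Envy-free mechanisms}\label{sec:ef}

The menu mechanism may produce envy. This can be avoided, for the same value of $k$, if we do not insist on a bound on the number of queries.

We use two known results. First, there is an envy-free Robertson--Webb mechanism for every $n$ \citep{am}. Second, given finitely many finite non-atomic measures on an interval and $\alpha\in[0,1]$, some finite union of intervals carries exactly a fraction $\alpha$ of each measure \citep{sw}. By repeated application, any piece can be split in any given proportions for all the measures at once.

Given an allocation $X$, a \emph{share matrix} is a non-negative matrix $z=(z_{ab})$ with $\sum_az_{ab}=1$ for each $b$. The \emph{bundle} $z_a$ contains a fraction $z_{ab}$ of each $X_b$, and a type $u$ values it at $u(z_a)=\sum_bz_{ab}\,u(X_b)$. The following lemma removes one agent's envy at no cost to her. It uses the familiar rotation of bundles along a cycle \citep{lipton}.

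\begin{lemma}\label{lem:repair}
If no agent other than $i$ is envious in $X$, there is an envy-free share matrix $z$ with $u_i(z_i)\ge u_i(X_i)$.
\end{lemma}

\begin{proof}
The share matrices in which no agent other than $i$ is envious form a compact set that contains the identity. Choose $z$ in this set to maximize $u_i(z_i)$, and suppose that $i$ envies $b$. Draw an arc from $a\ne i$ to $a'$ whenever $u_a(z_{a'})=u_a(z_a)$. Let $S$ consist of $b$ and all agents reachable from $b$.

If $i\in S$, take a simple path from $b$ to $i$. Give each agent on it other than $i$ her successor's bundle, and give $z_b$ to $i$. The bundles and the other agents' utilities are unchanged, while $i$ gains. This contradicts the choice of $z$.

If $i\notin S$, remove a fraction $\epsilon$ of each bundle in $S$, and share what is removed equally among all $n$ agents. No envy is created within $S$, or for agents outside $S$. Members of $S$ strictly preferred their own bundles to those outside $S$, and still do for small $\epsilon$. Agent $i$ gains, since $u_i(z_b)>0$. This is again a contradiction.
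\end{proof}

Fix a function $\phi:(0,1)\to\mathbb Z$ that takes each value on a dense set. An \emph{epoch} consists of the following steps.
\begin{itemize}
\item Every agent evaluates $[0,x]$ for every existing cut point $x$. Call these cut points \emph{old}, and the intervals between consecutive old points \emph{cells}.
\item A \emph{plan} consists of an agent $j$, a finite increasing list of levels in $(0,1)$, and an owner for each of the intervals into which $j$'s marks at these levels divide the cake. Each level must be rational or the value of $F_j$ at an old point. Index the countably many plans by $\mathbb Z$. Ask all agents a free query simultaneously, and select the plan with index $\sum_a\phi(y_a)$, where $y_a$ is $a$'s answer.
\item The agent named in the plan gives these marks, and all agents evaluate the resulting intervals. If the planned allocation is envy-free, it is the \emph{result} of the epoch. Otherwise the result is computed by the Aziz--Mackenzie protocol.
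\end{itemize}

\begin{lemma}\label{lem:plan}
Consider the start of an epoch, with the types of all agents but $j$ fixed. Suppose some type consistent with $j$'s answers gives every cell positive value. Let $X$ be an allocation in which no agent other than $j$ is envious, and $X_j$ meets every cell in positive length. Then some consistent type of $j$, with a positive bounded density, makes $X$ the result of the epoch.
\end{lemma}

\begin{proof}
Keep the values of $F_j$ at the old points from the given type. This fixes the list of plans, the level of $j$'s free query, and the other agents' answers to theirs. At the remaining endpoints of $X$, choose rational values of $F_j$, different from that level, so that all values are strictly increasing and $X_j$ gets more than half of the value of each cell.

The level of the free query lies strictly between the values at two consecutive points where $F_j$ is now defined. Between these points, choose her answer $y_j$ so that the selected plan is the one that names $j$ and describes $X$. Define $F_j$ elsewhere by linear interpolation. It is strictly increasing and unchanged at old points, so her earlier answers are preserved. Since $u_j(X_j)>1/2$, she envies nobody, and $X$ is accepted.
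\end{proof}

\begin{theorem}\label{thm:ef}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] There is an envy-free Robertson--Webb mechanism that is ex ante $(n-2)$-NOM.
\item[(b)] If all types, true or pretended, have positive bounded densities, there is an envy-free Robertson--Webb mechanism that is $(n-2)$-NOM. No common bound on the densities is assumed.
\end{enumerate}
Both mechanisms stop on every profile in their domain, but their number of queries is unbounded.
\end{theorem}

\begin{proof}
For (a), run one epoch and return its result.

For (b), run epochs $r=1,2,\dots$. After epoch $r$, all agents evaluate $[0,x]$ for every cut point $x$, and then simultaneously answer another free query. Continue to epoch $r+1$ if some agent $a$, with window $(l,l')$, gives an answer $y$ such that
\[
y-l<\frac12\min\Big\{l'-l,\ \frac{F_a(l')-F_a(l)}r\Big\}.
\]
Otherwise return the result of epoch $r$. Such an answer implies an average density above $r$ on $[l,y]$, so the mechanism stops on every profile of bounded densities. Both mechanisms are envy-free by construction.

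Fix an unknown agent $j$, a non-terminal node $h$ (the root, in part (a)), and reported types for all other agents that are consistent with $h$. We claim that $j$ can lead the play to an epoch in which any allocation as in Lemma \ref{lem:plan} can be made the final outcome. In (a) this is the lemma itself, as the only cell is $[0,1]$. In (b), choose $r$ greater than the number of the current epoch and than the bounds on the other agents' densities. By finitely many applications of Lemma \ref{lem:free}, some type in $\Theta_j(h)$ continues the play until epoch $r$. There we apply Lemma \ref{lem:plan}. One more application of Lemma \ref{lem:free} puts her last answer in the right half of her window. No other agent can continue the play, so it stops. This proves the claim.

Now fix the manipulator $i$, the set $K=N\setminus\{i,j\}$, and types $u_i,v_i,u_K$ consistent with $h$.

For the worst case, let $i$ report $v_i$. In the epoch given by the claim, split each cell into $n$ parts that are equal under $u_i$, $v_i$, $\lambda$ and all the types in $u_K$, and give one part to each agent. Lemma \ref{lem:plan} applies to this allocation, and its true value to $i$ is $1/n$. Truth-telling guarantees $1/n$, so \eqref{eq:inf} holds.

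For the best case, let $X=M(v_i,u_K,u_j)$ with $u_j\in\Theta_j(h)$. At the profile $(u_i,u_K,u_j)$, only $i$ can be envious in $X$. Take $z$ from Lemma \ref{lem:repair}. For $0<\epsilon<1$, the matrix $z'_{ab}=(1-\epsilon)z_{ab}+\epsilon/n$ is envy-free and has positive entries. Let $i$ report $u_i$. In the epoch given by the claim, split the intersection of each $X_b$ with each cell among the agents in the proportions $(z'_{ab})_{a\in N}$, exactly under $u_i$, $\lambda$ and all the types in $u_K$. No agent other than $j$ is envious, and $j$ gets positive length in every cell. So some type in $\Theta_j(h)$ makes this allocation the outcome, and $i$ receives at least $(1-\epsilon)u_i(X_i)$. Letting $\epsilon\to0$ proves \eqref{eq:sup}.
\end{proof}

\section{Conclusion}

Uncertainty about a single opponent is enough to remove all obvious manipulations from proportional cake-cutting, at every point of the play and with polynomially many queries. In the Robertson--Webb model with unrestricted valuations, that last unknown opponent is indispensable.

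Two questions remain. We do not know whether an envy-free $(n-2)$-NOM mechanism can have a bounded number of queries when $n\ge3$. Nor do we know how many known opponents a connected proportional mechanism can tolerate when $n\ge4$. Theorem \ref{thm:negative} bounds this number by $n-3$, so for three agents no connected proportional mechanism tolerates more than leftmost leaves does.

\end{document}
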